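\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lab}{\operatorname{lab}}

\title{Sparse and Convolutional ReLU Networks Admit Identifiable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grillo and Mont\'ufar proved that every fully connected ReLU architecture with input and hidden widths at least two has an open set of parameters that are determined by their function, up to permutation and scaling. We remove the assumption of full connectivity and allow weight sharing. The same conclusion holds for every layered architecture in which each hidden neuron has at least two parents, and for every convolutional architecture in which each hidden channel reads at least two channels. The function also determines the wiring, among networks with the same layer sizes and no more weights. For networks with arbitrary skip connections, we show that two parents per hidden neuron suffice for the expected functional dimension. With four parents and a branching condition we compute the entire fiber on an open set, which gives a necessary and sufficient graph criterion for the existence of identifiable parameters.
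\end{abstract}

\section{Introduction}

The realization map of a neural network sends a parameter $\theta$ to the function $f_\theta$ that it computes. For the ReLU activation, this map is unchanged when hidden neurons are relabelled or positively rescaled. A parameter is \emph{identifiable} if these operations produce every parameter with the same function. The infinitesimal counterpart of identifiability is that the \emph{functional dimension}, the largest rank of the Jacobian of the realization map, equals the number of parameters minus the number of rescalings.

\citet{GM} proved that a fully connected architecture $(n_0,\dots,n_{L+1})$ with $n_0,\dots,n_L\ge2$ has a nonempty open set of identifiable parameters, and that it has the expected functional dimension. Their construction uses full connectivity: it chooses, for each neuron, an unconstrained hyperplane in the activation space of the preceding layer. Pruned, locally connected and convolutional networks do not have this freedom. Their parameters form a proper linear subspace of a fully connected parameter space, and an open subset of the larger space need not meet that subspace. Skip connections cause a further difficulty, because the identity $[z]_+=[-z]_++z$ can then produce additional symmetries. This leads to the following question:
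\begin{quote}
\emph{Which patterns of connectivity and weight sharing admit identifiable parameters?}
\end{quote}

We show that for layered networks the width condition can be replaced by a condition on in-degrees. The proof does not reconstruct the network from intersections of bent hyperplanes. It starts from the fact that, for suitable $\theta$, every other realization of $f_\theta$ has the same tangent space. This forces each neuron in the last hidden layer of that realization to be a nonnegative affine function of the true last hidden layer. A convexity condition then shows that it is one of the true neurons, and we remove the layer and repeat.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A Tangent Criterion:} Section~\ref{sec:framework} gives a sufficient condition for identifiability that allows weight sharing and makes no genericity assumption on the competing parameter (Theorem~\ref{thm:criterion}).

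\item \textbf{Sparse and Convolutional Architectures:} Our main result, Theorem~\ref{thm:main}, gives an open set of identifiable parameters whenever each hidden neuron, or each hidden channel, has at least two parents in the preceding layer. Uniqueness holds even against networks with a different wiring or sharing pattern, if they have the same layer sizes and no more weights. The theorem of \citet{GM} is a special case, and we do not use it in the proof.

\item \textbf{Functional Dimension:} For these architectures the functional dimension is the number of parameters minus the number of hidden channels. Without weight sharing, the formula holds on every directed acyclic graph whose hidden neurons have at least two parents (Theorem~\ref{thm:dagdim}).

\item \textbf{Fibers with Skip Connections:} Call a hidden neuron \emph{bypassed} if each of its parents is joined to each of its children. Suppose that every hidden neuron has at least four parents, and feeds an output or has at least two children. If $k$ neurons are bypassed, then on an open set the fiber consists of exactly $2^k$ classes, even among networks of any depth and width with no more edges. Identifiable parameters exist if and only if $k=0$ (Theorem~\ref{thm:dagfiber}).
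\end{enumerate}

\subsection{Related Work}

\paragraph{Fully Connected ReLU Networks}
The closest work is \citet{GM}. It builds on the reconstruction method of \citet{RK} and extends results of \citet{PL} for non-increasing widths and of \citet{GLR} for widths at least the input dimension. Other identifiability conditions are given by \citet{BBM} and \citet{SG}. Fibers are described by \citet{PTS} and \citet{Ram} for one hidden layer, and by \citet{GGM} for generic bottleneck networks with two hidden layers. Functional dimension is developed by \citet{GLMW}. For networks without biases, \citet{FFW} relate it to derivatives taken with fixed activation patterns, a description we also use.

\paragraph{Other Architectures}
\citet{RK} discuss adapting their method to convolutional and residual networks, subject to its geometric assumptions. Rescalings on directed acyclic graphs are studied by \citet{NLPV}. It is well known that a skip connection can absorb the sign flip of a neuron; see \citet{Dra} for the shallow case. Identifiability results beyond full connectivity exist for other activations, including $\tanh$ networks on general graphs \citep{VB}, polynomial convolutional networks \citep{SMK} and polynomial residual networks \citep{DMK}. We know of no earlier existence theorem for identifiable ReLU parameters that covers the architectures treated here.

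\paragraph{Tangent Spaces and Polytopes}
Comparing the tangent spaces of two realizations of a generic point is a classical idea. It appears, for example, in the work of \citet{Con} on global rigidity. Our Lemma~\ref{lem:tangent} is a piecewise linear version, and it refines the dimension count by which \citet{GM} exclude nongeneric realizations. The quartic polynomials in Section~\ref{sec:neighborly} come from the standard proof that cyclic polytopes are neighborly \citep{Gal}.

\section{Preliminaries}

\paragraph{Architectures}
An \emph{architecture} $\A$ is a finite directed acyclic graph whose vertices, the \emph{neurons}, consist of $d$ inputs, $m$ outputs and some hidden neurons. Inputs have no parents, outputs have no children, and every hidden neuron has a parent and a child. We write $P(v)$ for the set of parents of $v$. To express weight sharing, the neurons are partitioned into \emph{channels} and the edges into \emph{weight classes}. All our architectures are of at least one of the following kinds.
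\begin{itemize}
\item $\A$ is \emph{untied} if all channels and weight classes are singletons.
\item $\A$ is \emph{layered} if its neurons form layers $V_0,\dots,V_{L+1}$, with inputs $V_0$ and outputs $V_{L+1}$, and every edge goes from one layer to the next. We require that each channel lies in one layer, that the edges of a class all join the same pair of channels, and that the edges entering any one neuron belong to different classes.
\end{itemize}

\paragraph{ReLU Networks}
A \emph{parameter} $\theta\in\Theta_\A$ assigns a weight to each class and a bias to each non-input channel. Write $w_{uv}$ for the weight on $u\to v$, with $w_{uv}=0$ for absent edges, and $b_v$ for the bias of $v$. The activation of input $i$ is $a_i(x)=x_i$. The other preactivations, and the hidden activations, are
\[
z_v=b_v+\sum_{u\in P(v)}w_{uv}a_u,\qquad a_v=[z_v]_+=\max\{z_v,0\}.
\]
The realized function $f_\theta\colon\R^d\to\R^m$ is the vector of output preactivations. A hidden neuron is \emph{active} where $z_v>0$, and it \emph{vanishes} where $z_v=0$. The indicators $s_v=\mathbf 1[z_v>0]$ form the \emph{activation pattern}. In a layered network, $a^{(\ell)}=(a_v)_{v\in V_\ell}$, and ``layer $\ell$'' of a parameter means the biases of $V_\ell$ and the weights entering $V_\ell$. Quantities belonging to a second parameter $\eta$ carry a prime.

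\paragraph{Symmetries and Identifiability}
\emph{Rescaling} a hidden channel by $\lambda>0$ multiplies its bias and incoming weights by $\lambda$ and divides its outgoing weights by $\lambda$. Let $\theta$ and $\eta$ be parameters of architectures with the same inputs and outputs. We write $\eta\sim\theta$ if all weights and biases agree after rescaling channels and relabelling hidden neurons by a bijection that maps channels onto channels. The parameter $\theta\in\Theta_\A$ is \emph{identifiable} if $\eta\sim\theta$ for every $\eta\in\Theta_\A$ with $f_\eta=f_\theta$. The \emph{expected dimension} is
\[
D(\A)=\dim\Theta_\A-\#\{\text{hidden channels}\}=\#\{\text{weight classes}\}+\#\{\text{output channels}\}.
\]

\paragraph{Transcendental Parameters}
We call $\theta$ \emph{transcendental} if its coordinates are algebraically independent over $\Q$. Almost every parameter is transcendental. The \emph{weight of a path} is the product of its edge weights. For transcendental $\theta$, the total weight of a nonempty set of paths is nonzero, since it is a nonzero polynomial with nonnegative integer coefficients.

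A semialgebraic set of positive measure has interior points \citep{BCR}. We use this in the following form.

\begin{lemma}\label{lem:open}
A semialgebraic subset of $\Theta_\A$ that contains all transcendental points of some nonempty open set has nonempty interior.
\end{lemma}

\paragraph{Tangent Spaces and Functional Dimension}
For a direction $\xi=(\delta w,\delta b)\in\Theta_\A$ at $\theta$, put
\[
\xi_v=\delta b_v+\sum_{u\in P(v)}\delta w_{uv}\,a_u,\qquad
\dot z_v=\xi_v+\sum_{u\in P(v)\text{ hidden}}w_{uv}\,s_u\,\dot z_u,
\]
and let $F_\xi$ be the vector of the $\dot z_o$ over all outputs $o$. This is the derivative of $f_\theta(x)$ in the direction $\xi$ with the activation pattern at $x$ held fixed. It is defined for every $\theta$, and ``derivative'' with respect to parameters will always have this meaning. For an open set $\Omega\subseteq\R^d$, the \emph{tangent space} $T_\theta(\Omega)$ consists of the functions $F_\xi|_\Omega$, taken up to equality almost everywhere.

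Elements of $T_\theta(\Omega)$ are piecewise affine. An element \emph{jumps} at $x$ if it has no continuous representative near $x$. It is \emph{flat} if it is piecewise constant. Derivatives with respect to biases are flat. A \emph{scaling direction} has the form
\[
\delta w_{uv}=(\nu_v-\nu_u)w_{uv},\qquad \delta b_v=\nu_vb_v,
\]
where $\nu$ is constant on channels and zero on inputs and outputs. It satisfies $F_\xi=0$.

The \emph{functional dimension} of $\A$ is the largest rank of $\partial f_\theta(X)/\partial\theta$, over all $\theta$ and all finite sets $X$ on which no hidden neuron vanishes. By lower semicontinuity it is attained at a transcendental $\theta$. For such $\theta$ no neuron vanishes on an open set (Lemma~\ref{lem:transversal}), so the largest rank over $X$ is $\dim T_\theta(\R^d)$. The scaling directions show that this is at most $D(\A)$.

\section{A Tangent Framework for Identifiability}\label{sec:framework}

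We first show that a full-dimensional tangent space is shared by all competing realizations. We then introduce a class of parameters whose tangent space we can describe, and prove that its transcendental members are identifiable.

\subsection{Comparing Two Realizations}

In an architecture $\A'$, select one incoming weight class for each hidden channel. A parameter is \emph{normalized} if the selected weights lie in $\{0,1,-1\}$. Every parameter can be normalized by rescaling its channels in topological order. The remaining $D(\A')$ coordinates are called \emph{free}. They include all biases and all weights entering outputs.

\begin{lemma}\label{lem:tangent}
Let $\theta\in\Theta_\A$ be transcendental with $\dim T_\theta(\Omega)=D(\A)$. Let $D(\A')\le D(\A)$, and let $\eta\in\Theta_{\A'}$ be normalized with $f_\eta=f_\theta$ on $\Omega$. Then the derivatives of $f_\eta$ with respect to the free coordinates form a basis of $T_\theta(\Omega)$. Moreover, the free coordinates of $\eta$ are algebraically independent over $\Q$.
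\end{lemma}

\begin{proof}
In characteristic zero, derivations extend along field extensions \citep[Ch.~VIII, \S5]{Lan}. Hence the field $\Q(\theta,\eta)$ has derivations $\partial_i$ with $\partial_i\theta_k=\delta_{ik}$. They annihilate the selected weights of $\eta$, which are integers.

Up to a null set, $\Omega$ is a finite union of open sets on which both activation patterns are constant. On each of them, equality of the two affine maps is a system of equations $Q(\theta)=Q'(\eta)$, where $Q$ and $Q'$ are polynomials with integer coefficients. Applying $\partial_i$ to these equations gives
\[
\frac{\partial f_\theta}{\partial\theta_i}=\sum_{j\text{ free}}(\partial_i\eta_j)\,\frac{\partial f_\eta}{\partial\eta_j}\qquad\text{almost everywhere on }\Omega .
\]
Thus $T_\theta(\Omega)$ lies in the span of $D(\A')\le\dim T_\theta(\Omega)$ functions. These functions must form a basis of it, and the matrix $(\partial_i\eta_j)$ must have independent columns.

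Suppose that a nonzero rational polynomial vanishes at the free coordinates, and take one of least degree. Its gradient there is nonzero by minimality. Applying each $\partial_i$ shows that this gradient lies in the kernel of $(\partial_i\eta_j)$, a contradiction.
\end{proof}

The next lemma therefore applies to the parameter $\eta$ of Lemma~\ref{lem:tangent}, as well as to every transcendental parameter.

\begin{lemma}\label{lem:transversal}
Suppose that the biases of a parameter are algebraically independent over the field $K$ generated by its weights. Let $v_1,\dots,v_k$ be hidden neurons in distinct channels. If they all vanish at $x$, then the linear parts of their preactivations, computed with the activation pattern at $x$, are linearly independent. In particular, their common zero set has dimension at most $d-k$.
\end{lemma}

\begin{proof}
With the pattern fixed, $z_{v_i}(x)=\langle\alpha_i,x\rangle+c_i$, where $\alpha_i\in K^d$ and $c_i$ is $b_{v_i}$ plus a $K$-linear combination of biases of proper ancestors of $v_i$. If the $\alpha_i$ are dependent, there is a nontrivial relation $\sum\lambda_i\alpha_i=0$ with $\lambda_i\in K$. Evaluating at $x$ gives $\sum\lambda_ic_i=0$. Order the neurons topologically, layer by layer in the layered case, and take the last $v_i$ with $\lambda_i\ne0$. Its bias has coefficient $\lambda_i$ in this relation, contrary to the hypothesis. The last assertion follows because there are finitely many patterns.
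\end{proof}

\subsection{Exposed Parameters}

For the rest of this section, $\A$ is layered and \emph{coherent}, meaning that for each hidden channel some weight class enters all of its neurons. This is automatic for untied architectures. For an open set $\Omega\subseteq\R^d$, let
\[
\Omega_\ell=\{x\in\Omega:\text{all neurons of }V_{\ell+1},\dots,V_L\text{ are active at }x\}.
\]
A \emph{switch point} of a hidden neuron $v\in V_\ell$ is a point $x\in\Omega_\ell$ at which $v$ is the only vanishing hidden neuron and $\nabla z_v(x)\neq0$. Near such a point, $\{z_v=0\}$ is a hyperplane, and $s_v$ is the only entry of the pattern that changes.

\begin{definition}\label{def:exposed}
A parameter is \emph{exposed on $\Omega$} if $\Omega_0\neq\emptyset$ and every hidden neuron $v\in V_\ell$ has a finite set $X_v$ of switch points with the following properties.
\begin{itemize}
\item[(E1)] The vectors $(a_u(x))_{u\in P(v)}$, $x\in X_v$, span $\R^{P(v)}$.
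\item[(E2)] If $\sum_{u\in P(v)}c_u\nabla a_u(x)=0$ for all $x\in X_v$, then $c=0$.
\item[(E3)] For $\ell<k\le L$, the set $a^{(k)}(X_v)$ lies in the interior of $\conv a^{(k)}(\Omega_k)\subseteq\R^{V_k}$.
\item[(E4)] At some $x_v\in X_v$, all other neurons in the channel of $v$ are active, and the preactivations of this channel have linearly independent gradients.
\end{itemize}
\end{definition}

Exposed parameters form an open set. Indeed, switch points persist under small perturbations by the implicit function theorem, and (E1), (E2) and (E4) are open conditions. So is (E3), because an interior point of a convex hull is interior to the hull of a finite subset. For the same reasons, a point of $X_v$ may be replaced by any sufficiently close point of $\{z_v=0\}$.

For $u\in V_L$, let $\omega_u\in\R^m$ be the vector of its outgoing weights.

\begin{lemma}\label{lem:rigid}
Let $L\ge1$, let $\theta$ be transcendental and exposed on $\Omega$, and let $F\in T_\theta(\Omega)$.
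\begin{itemize}
\item[(a)] If $k\le L$ and $F$ does not jump on $X_v$ for any $v\in V_1\cup\dots\cup V_k$, then $F=F_\xi$ for some $\xi$ that is zero in layers $1,\dots,k$.
\item[(b)] The functions $1$ and $a_u$, $u\in V_L$, are linearly independent on $\Omega$, and $\dim T_\theta(\Omega)=D(\A)$.
\item[(c)] If $F$ is flat and does not jump on $X_v$ for any $v\in V_1\cup\dots\cup V_{L-1}$, then $F=F_\xi$ for some $\xi$ supported on the biases of layers $L$ and $L+1$. Its jump at a switch point of $u\in V_L$ is then $\delta b_u\,\omega_u$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose inductively that $F=F_\xi$ with $\xi$ zero in the layers before $\ell$, where $\ell\le k$. Let $v\in V_\ell$, so that $\dot z_v=\xi_v$. At $x\in X_v$ all later hidden neurons are active. The jump of $F$ at $x$ is therefore $\gamma_v\xi_v(x)$, where $\gamma_v\in\R^m$ lists the total weights of the paths from $v$ to the outputs. Since $\gamma_v\ne0$, we get $\xi_v=0$ on $X_v$.

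Put $\nu_v=\delta b_v/b_v$, which is constant on channels. The function
\[
\xi_v-\nu_vz_v=\sum_{u\in P(v)}(\delta w_{uv}-\nu_vw_{uv})\,a_u
\]
vanishes on $X_v$, so its coefficients vanish by (E1). Subtracting the scaling direction given by $(\nu_v)_{v\in V_\ell}$ makes $\xi$ zero in layer $\ell$. It changes neither $F$ nor the earlier layers.

(b) Near $x_u$, the function $a_u$ is the only one in the list that is not affine. This proves independence. If $F_\xi=0$, then by (a) we may subtract a scaling direction so that $\xi$ is supported on the output layer, and independence gives $\xi=0$. The kernel of $\xi\mapsto F_\xi$ thus consists of the scaling directions. Since all biases are nonzero, its dimension is the number of hidden channels.

(c) By (a), take $\xi$ zero in the layers before $L$. Let $u\in V_L$. Near each $x\in X_u$, the two affine pieces of $F$ differ by
\begin{equation}\label{eq:difference}
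\xi_u\,\omega_u+z_u\,\delta\omega_u ,
\end{equation}
and this difference is constant because $F$ is flat. Choose a child $o$ of $u$ and put $\nu_u=\delta w_{uo}/w_{uo}$. Then $\xi_u+\nu_uz_u$ has zero gradient on $X_u$, so (E2) gives $\delta w_{qu}=-\nu_uw_{qu}$ for all $q\in P(u)$. By coherence, $\nu$ is constant on channels. After adding the corresponding scaling direction, $\delta w_{qu}=0$ on all edges entering $V_L$. Now $\xi_u=\delta b_u$ is constant and $z_u$ is not, so \eqref{eq:difference} forces $\delta\omega_u=0$.
\end{proof}

\subsection{A Sufficient Condition for Identifiability}

A \emph{rival} of $\A$ is a layered architecture with the same inputs, outputs and depth, the same numbers of neurons and of channels in each layer, and at most as many weight classes. Its edges and its sharing pattern are otherwise arbitrary. In particular, $\A$ is a rival of itself.

\begin{theorem}\label{thm:criterion}
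Let $\A$ be layered and coherent, and let $\theta\in\Theta_\A$ be transcendental and exposed on $\Omega$. If $\eta$ is any parameter of a rival $\A'$ and $f_\eta=f_\theta$ on $\Omega$, then $\eta\sim\theta$.
\end{theorem}

\begin{proof}
We use induction on $L$. For $L=0$, two affine maps that agree on a nonempty open set have the same coefficients.

Let $L\ge1$ and normalize $\eta$. By Lemma~\ref{lem:rigid}(b), Lemma~\ref{lem:tangent} applies. By Lemma~\ref{lem:transversal}, we may move each point $x_u$, $u\in V_L$, slightly within $\{z_u=0\}$ so that
\begin{equation}\label{eq:onechannel}
\text{all hidden neurons of $\eta$ that vanish at $x_u$ lie in a single channel.}
\end{equation}

\emph{Step 1: the last activations of $\eta$ are affine in those of $\theta$.}
Let $j\in V_L'$, and let $o$ be a child of $j$. The derivative of $f_\eta$ with respect to the class of $j\to o$ is continuous, lies in $T_\theta(\Omega)$, and has $o$-th coordinate $a_j'$. Lemma~\ref{lem:rigid}(a) with $k=L$ gives
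\[
a'_j=\varphi_j\circ a^{(L)}\quad\text{on }\Omega
\]
for an affine function $\varphi_j$ on $\R^{V_L}$. This function is nonnegative on $\conv a^{(L)}(\Omega)$. It is therefore either identically zero or positive on the interior of that set. In both cases, (E3) shows that $s'_j$ is constant near every point of $X_v$, for all $v\in V_1\cup\dots\cup V_{L-1}$.

\emph{Step 2: matching channels.}
For a channel $C'\subseteq V_L'$, the derivative of $f_\eta$ with respect to its bias is
\[
G_{C'}=\sum_{j\in C'}s'_j\,\omega'_j\in T_\theta(\Omega).
\]
By Step 1 it satisfies the hypotheses of Lemma~\ref{lem:rigid}(c). It is thus a combination of the bias derivatives of $f_\theta$ in layers $L$ and $L+1$. Let $\kappa_{C'C}$ be the coefficient belonging to a channel $C\subseteq V_L$. The output bias derivatives of $f_\eta$ are constant, so by the same lemma they are combinations of the output bias derivatives of $f_\theta$ alone. The bias derivatives of $f_\eta$ are linearly independent, and the two architectures have equally many channels in each layer. Hence the square matrix $\kappa$ is invertible.

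If $\kappa_{C'C}\ne0$ and $u\in C$, then $G_{C'}$ jumps at $x_u$, so a neuron of $C'$ vanishes at $x_u$. By \eqref{eq:onechannel}, each column of $\kappa$ has just one nonzero entry. The nonzero entries therefore define a bijection $C\leftrightarrow C'$ between the channels of $V_L$ and those of $V'_L$.

If $u\in C$ and $j\in V'_L\setminus C'$, then $a'_j$ is affine near $x_u$ by \eqref{eq:onechannel}, so $\varphi_j$ does not involve $a_u$. Consequently, for $j\in C'$ the function $\varphi_j$ involves only the activations of $C$.

\emph{Step 3: matching neurons.}
Let $u\in C$. Since $G_{C'}$ jumps at $x_u$, so does $s'_j$ for some $j\in C'$. By \eqref{eq:onechannel}, $z'_j$ is affine near $x_u$. Hence $a'_j$ fails to be differentiable along the hyperplane $\{z'_j=0\}$ through $x_u$. Near $x_u$, the function $\varphi_j\circ a^{(L)}$ is differentiable off $\{z_u=0\}$, so the two hyperplanes coincide. On this hyperplane, near $x_u$, (E4) gives
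\[
0=a_j'=c_0+\sum_{q\in C\setminus\{u\}}c_q\,z_q ,
\]
where $c_0$ and the $c_q$ are coefficients of $\varphi_j$. The independence of the gradients in (E4) forces all these $c_q$ to vanish, and then $c_0=0$. Thus $a'_j=\lambda_ua_u$ on $\Omega$, with $\lambda_u>0$.

Write $j=j(u)$. By Lemma~\ref{lem:rigid}(b) the map $u\mapsto j(u)$ is injective. It is therefore a bijection $V_L\to V'_L$, and it maps channels onto channels. Comparing coefficients in $f_\eta=f_\theta$ shows that the output biases agree and that $\lambda_u\omega'_{j(u)}=\omega_u$. The jump of $G_{C'}$ at $x_u$ equals both $\omega'_{j(u)}$ and $\kappa_{C'C}\,\omega_u$. Hence $\lambda_u=1/\kappa_{C'C}$ is constant on $C$. After relabelling and rescaling the channels of $V'_L$, we may assume that the output layers agree and that $a'_u=a_u$ on $\Omega$ for all $u\in V_L$.

\emph{Step 4: removing a layer.}
Delete both output layers, and regard the preactivations of $V_L$ as the new outputs. These agree on $\Omega_{L-1}$, where they equal the activations. The truncation of $\theta$ is transcendental and exposed on $\Omega_{L-1}$, with the same switch points. The deleted weights of $\theta$ are nonzero and pairwise distinct, and each of them occurs among the deleted weights of $\eta$. So $\A'$ has lost at least as many weight classes as $\A$, and its truncation is again a rival. The induction hypothesis completes the proof.
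\end{proof}

\section{Identifiable Parameters in Sparse and Convolutional Architectures}

It remains to construct exposed parameters. We first choose weights for which the network without biases is explicit on a two-dimensional set of inputs. We then add biases of rapidly increasing size. Finally, we place a copy of the resulting network at each position of a convolutional architecture.

\subsection{Extrapolating Weights}

Consider an untied architecture, not necessarily layered, in which each hidden neuron has at least two parents. Identify the non-output neurons with the integers $1,2,\dots$ in a topological order, with the inputs first. Put $p(t)=([t-i]_+)_{i=1}^d\in\R^d$.

\begin{lemma}\label{lem:weights}
There are weights such that, for every hidden neuron $v$ with parents $u_1<\dots<u_r$, the incoming weights sum to $1$ and the function $h_v(t)=\sum_{u\in P(v)}w_{uv}[t-u]_+$ satisfies
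\[
h_v(t)=0\ \ (t\le u_1),\qquad h_v(t)<0\ \ (u_1<t<v),\qquad h_v(t)=t-v\ \ (t\ge u_r).
\]
With these weights and zero biases, the input $\alpha p(t)$ with $\alpha>0$ gives $z_v=\alpha h_v(t)$ and $a_v=\alpha[t-v]_+$.
\end{lemma}

\begin{proof}
Let $\bar u$ be the mean of $u_2,\dots,u_r$, and let $\rho=(v-u_1)/(\bar u-u_1)>1$. Give $u_1\to v$ the weight $1-\rho$, and give each other incoming edge the weight $\rho/(r-1)$. Then $\sum_uw_{uv}=1$ and $\sum_uw_{uv}u=v$, which proves the formula for $t\ge u_r$. On $[u_1,\infty)$ the function $h_v$ is convex, starts with negative slope, and vanishes at $u_1$ and $v$. It is therefore negative between these points. In particular $[h_v(t)]_+=[t-v]_+$, and the last assertion follows by induction on $v$.
\end{proof}

\subsection{Separating the Scales}

Now assume in addition that the architecture is layered, and number it layer by layer, so that $V_\ell=\{N_\ell+1,\dots,N_\ell+n_\ell\}$ with $N_0=0$. We call a hidden layer active if all its neurons are active.

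\begin{prop}\label{prop:scales}
There are a parameter, points $y_{\ell,k}\in\R^d$ for $0\le\ell\le L$ and $0\le k\le n_\ell$, and points $x_{v,u}\in\R^d$ for hidden $v$ and $u\in P(v)$, with the following properties.
\begin{itemize}
\item[(i)] At $y_{\ell,k}$ no hidden neuron vanishes, and all hidden layers other than $\ell$ are active. In layer $\ell$ the first $k$ activations are positive and the others are zero.
\item[(ii)] For $v\in V_\ell$, the point $x_{v,u}$ is a switch point of $v$ at which all hidden layers other than $\ell-1$ and $\ell$ are active. For $q\in V_{\ell-1}$, the activation $a_q(x_{v,u})$ is positive if $q\le u$ and zero otherwise.
\item[(iii)] For $0\le\ell<k\le L$, the map $a^{(k)}$ sends all points $y_{\ell,i}$, and all points $x_{v,u}$ with $v\in V_\ell$, into the interior of
$\Delta_k=\conv\{a^{(k)}(y_{k,i}):0\le i\le n_k\}$.
\item[(iv)] A hidden preactivation has nonzero gradient wherever all earlier hidden layers are active.
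\end{itemize}
\end{prop}

\begin{proof}
Use the weights of Lemma~\ref{lem:weights} and any output layer. Property (iv) holds because the derivative in the input direction $(1,\dots,1)$ equals $1$.

Put $t_{\ell,k}=N_\ell+k+\frac12$. For a hidden layer $\ell$, the vectors
\[
m_{\ell,k}=([t_{\ell,k}-v]_+)_{v\in V_\ell},\qquad 1\le k\le n_\ell,
\]
form a triangular basis of $\R^{V_\ell}$. Choose $\beta^{(\ell)}=(\beta_v)_{v\in V_\ell}$ in the interior of the cone that they generate, so that all $\beta_v>0$. Since $h_v(u+\frac12)<0$ for $u\in P(v)$, avoiding finitely many hyperplanes also ensures that
\begin{equation}\label{eq:distinct}
\beta_{q}\,h_v(u+\tfrac12)\ne\beta_v\,h_{q}(u+\tfrac12)\qquad\text{for distinct }v,q\in V_\ell\text{ and }u\in P(v).
\end{equation}

For $M>2\max_v\beta_v$, consider the vectors
\[
A_{\ell,k}=([M(t_{\ell,k}-v)+\beta_v]_+)_{v\in V_\ell},\qquad 0\le k\le n_\ell .
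\]
We have $A_{\ell,0}=0$, and for $k\ge1$ we have $A_{\ell,k}/M\to m_{\ell,k}$ as $M\to\infty$. For large $M$, therefore, $A_{\ell,1},\dots,A_{\ell,n_\ell}$ form a basis in which $\beta^{(\ell)}$ has positive coordinates of size $O(1/M)$. Fix $M$ so large that these coordinates sum to less than $1$ in every layer. Then $\beta^{(\ell)}$ is interior to the simplex with vertices $A_{\ell,0},\dots,A_{\ell,n_\ell}$.

Give each hidden $v\in V_\ell$ the bias $R^\ell\beta_v$, and let $R\to\infty$. At the input $R^\ell\alpha\,p(t)$, a hidden neuron $q\in V_k$ has preactivation
\begin{equation}\label{eq:asymptotic}
z_q=\begin{cases}
R^\ell\,\alpha h_q(t)+O(R^{\ell-1}),&k<\ell,\\
R^\ell\,(\alpha h_q(t)+\beta_q)+O(R^{\ell-1}),&k=\ell,\\
R^k\beta_q+O(R^{k-1}),&k>\ell.
\end{cases}
\end{equation}
This follows from Lemma~\ref{lem:weights} and the Lipschitz continuity of the ReLU, uniformly for bounded $\alpha>0$ and $t$. Recall also that $h_q(t)=t-q$ whenever $q\in V_k$ and $t\ge N_k$.

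Set $y_{\ell,k}=R^\ell M\,p(t_{\ell,k})$. Then \eqref{eq:asymptotic} gives (i) for large $R$.

For (ii), take $t=u+\frac12$ and $\alpha=-\beta_v/h_v(t)>0$. The leading term of $z_v$ in \eqref{eq:asymptotic} vanishes. All other leading terms are nonzero, by \eqref{eq:distinct} in the case of layer $\ell$, and they have the required signs. The earlier layers have the same strict signs as in the network without biases, so $\partial z_v/\partial\alpha=R^\ell h_v(t)\ne0$. Changing $\alpha$ by $O(1/R)$ thus gives the switch point $x_{v,u}$.

Finally, $R^{-k}a^{(k)}(y_{k,i})\to A_{k,i}$, while $R^{-k}a^{(k)}\to\beta^{(k)}$ at each of the earlier points listed in (iii). This proves (iii) for large $R$.
\end{proof}

\subsection{From Channels to Convolutions}

\begin{definition}\label{def:conv}
Let $G$ be an untied layered architecture with layers $V_0,\dots,V_{L+1}$, called the \emph{channel graph}. Let $I_0,\dots,I_{L+1}$ be nonempty finite sets of \emph{positions}. For $1\le\ell\le L+1$, let $K_\ell$ be a set of partial maps $I_\ell\to I_{\ell-1}$ with nonempty domains, called \emph{taps}, such that:
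\begin{enumerate}
\item different taps take different values wherever both are defined;
\item for $\ell\ge2$, every position in $I_{\ell-1}$ is in the image of some tap;
\item for $\ell\le L$, some tap $\iota_\ell$, the \emph{central tap}, is everywhere defined and injective.
\end{enumerate}
The associated \emph{convolutional architecture} has the channels $\{v\}\times I_\ell$ for $v\in V_\ell$. For each edge $u\to v$ of $G$ with $v\in V_\ell$ and each $\tau\in K_\ell$, the edges $(u,\tau(i))\to(v,i)$ form one weight class.
\end{definition}

If every $I_\ell$ is a singleton, the architecture is $G$ itself, so the definition includes all sparse layered networks. A usual convolution on a grid of any dimension has the taps $\tau(i)=\sigma i+k$, where $\sigma$ is the stride and $k$ runs over the kernel offsets. This covers dilations, ``valid'' and ``same'' zero padding, and circular padding. Condition~2 only discards hidden positions that are never read. Grouped convolutions correspond to sparse channel graphs. A dense layer after flattening has a single position, and one tap for each position of the preceding layer. The central taps make every convolutional architecture coherent.

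\begin{prop}\label{prop:exposed}
Let $\A$ be a convolutional architecture in whose channel graph every hidden vertex has at least two parents. Let $\Omega$ be an open ball centered at the origin. Then some parameter of $\A$ is exposed on $\Omega$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:scales} to $G$. In the hidden layers of $\A$, use its biases, put its weights on the central taps, and put weight zero on all other taps. An input of $\A$ is a family $(x^e)_{e\in I_0}$ of inputs of $G$, which we call columns. The maps $\pi_\ell=\iota_1\circ\dots\circ\iota_\ell\colon I_\ell\to I_0$, with $\pi_0$ the identity, are injective, and
\[
z_{(v,i)}(x)=z_v\bigl(x^{\pi_\ell(i)}\bigr)\qquad\text{for hidden }v\in V_\ell .
\]

We first work on the whole input space. The input with all columns $y_{0,0}$ activates every hidden neuron. Fix a hidden neuron $(v,i)$ with $v\in V_\ell$. Let $e=\pi_\ell(i)$, and let $u_1$ be the first parent of $v$ in $G$. Let $X_{(v,i)}$ consist of the following points.
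\begin{itemize}
\item For each parent $(u,\iota_\ell(i))$: column $e$ is $x_{v,u}$, and all other columns are $y_{\ell-1,0}$.
\item For each parent $(u,\tau(i))$ with $\tau\ne\iota_\ell$: column $e$ is $x_{v,u_1}$, column $\pi_{\ell-1}(\tau(i))$ is $y_{\ell-1,\,u-N_{\ell-1}}$, and all other columns are $y_{\ell-1,0}$.
\item One further point: column $e$ is $x_{v,u_1}$, and all other columns are $y_{0,0}$.
\end{itemize}
Different taps defined at $i$ lead to different columns, so these points are well defined. They are switch points by (i) and (ii).

Order the parents by tap, with the central tap first, and then by $u$. At the point assigned to a parent, that parent has positive activation and, by (iv), nonzero gradient. Every later parent has activation zero at this point, and on a neighborhood of it if $\ell\ge2$. This triangular structure gives (E1), and it gives (E2) for $\ell\ge2$. For $\ell=1$, (E2) holds because the parents are distinct inputs.

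At the further point, all other neurons of the channel are active. The gradients of the channel are nonzero and supported on distinct columns. This gives (E4).

For $\ell<k\le L$, consider the inputs whose columns all lie in $\{y_{k,0},\dots,y_{k,n_k}\}$. They activate every hidden layer after $k$. As $\pi_k$ is injective, their images in layer $k$ have the product $\Delta_k^{I_k}$ as their convex hull. By (iii), the image of $X_{(v,i)}$ lies in its interior. This gives (E3).

Only finitely many points have been used. Multiplying them and all biases by a small $\varepsilon>0$ moves them into $\Omega$ and multiplies all preactivations by $\varepsilon$. This preserves (E1)--(E4).
\end{proof}

\subsection{Functional Dimension and Identifiability}

\begin{theorem}\label{thm:main}
Let $\A$ be an untied layered architecture in which every hidden neuron has at least two parents, or, more generally, a convolutional architecture whose channel graph has this property. Let $\Omega$ be any open ball centered at the origin.
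\begin{enumerate}
\item There is a nonempty open set $U\subseteq\Theta_\A$ with the following property. If $\theta\in U$, and $\eta$ is a parameter of any rival of $\A$ with $f_\eta=f_\theta$ on $\Omega$, then $\eta\sim\theta$. In particular, every $\theta\in U$ is identifiable.
\item The functional dimension of $\A$ is
\[
D(\A)=\sum_{\ell=1}^{L+1}e_\ell\,|K_\ell|+n_{L+1},
\]
where $e_\ell$ is the number of edges of the channel graph entering layer $\ell$, and $n_{L+1}$ is the number of output channels.
\end{enumerate}
\end{theorem}

\begin{proof}
The parameters exposed on $\Omega$ form an open set, which is nonempty by Proposition~\ref{prop:exposed}. By Theorem~\ref{thm:criterion}, its transcendental points have the property in part~1. There are finitely many rivals up to relabelling, and the relations ``$f_\eta=f_\theta$ on $\Omega$'' and ``$\eta\sim\theta$'' are first-order definable over $\R$. By the Tarski--Seidenberg theorem, the parameters with this property form a semialgebraic set. Lemma~\ref{lem:open} now gives $U$. Part~2 follows from Lemma~\ref{lem:rigid}(b) and the upper bound $D(\A)$.
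\end{proof}

With one position per layer and all edges between consecutive layers, we recover the theorem of \citet{GM} and its dimension formula $\sum_\ell n_{\ell-1}n_\ell+n_{L+1}$.

\begin{remark}
The hypothesis on parents cannot simply be omitted. The architecture $(d,1,1,1,1)$ has expected dimension $d+4$. Its functions are affine functions clipped to an interval, so they depend on only $d+3$ numbers. Such losses in narrow networks are discussed by \citet{GLMW}.
\end{remark}

\section{Skip Connections and Sign Flips}

In this section $\A$ is an untied architecture on an arbitrary directed acyclic graph with edge set $E$, so that $D(\A)=|E|+m$. The non-output neurons are numbered as in Lemma~\ref{lem:weights}, and $T_\theta=T_\theta(\R^d)$. We first determine the functional dimension. We then describe the fibers under a stronger assumption on the degrees.

\subsection{Functional Dimension}

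\begin{theorem}\label{thm:dagdim}
If every hidden neuron has at least two parents, the functional dimension of $\A$ is $|E|+m$.
\end{theorem}

\begin{proof}
Use the weights of Lemma~\ref{lem:weights} and the hidden biases $b_v=R^v$. Let $z^0_q$ denote the preactivations without biases, and fix a hidden neuron $v$. At the inputs $R^vx$, uniformly for bounded $x$, the hidden preactivations satisfy
\[
R^{-v}z_q\to z_q^0(x)\ \ (q<v),\qquad R^{-v}z_v\to z_v^0(x)+1,\qquad R^{-q}z_q\to1\ \ (q>v)
\]
as $R\to\infty$. For $u\in P(v)$, put $\alpha_u=-1/h_v(u+\frac12)$. The function $z_v^0+1$ changes sign at the point $\alpha_up(u+\frac12)$. Without biases, the parents of $v$ have the activations $(\alpha_u[u+\frac12-q]_+)_{q\in P(v)}$ at this point. As $u$ varies, these vectors form a triangular basis of $\R^{P(v)}$.

Take small closed balls about these points and dilate them by $R^v$. For large $R$, the function $z_v$ takes both signs in each ball, and all later hidden neurons are active there. Moreover, any choice of one point from each ball satisfies (E1). These properties persist, for all $v$, at a nearby transcendental parameter $\theta$. The zero set of $z_v$ separates each ball, so it has dimension at least $d-1$ there. By Lemma~\ref{lem:transversal}, each ball contains a point at which only $v$ vanishes and $\nabla z_v\ne0$. Let $X_v$ consist of one such point from each ball.

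Suppose that $F_\xi=0$, and that $\xi$ is zero on the biases and incoming weights of all hidden neurons before $v$. As in Lemma~\ref{lem:rigid}(a), the jump at $x\in X_v$ is $\gamma_v\xi_v(x)$ with $\gamma_v\ne0$. By (E1), subtracting a scaling direction makes $\xi$ zero at $v$ as well. By induction we may assume that $\xi$ is supported on the outputs.

The constant $1$ and the activations of all non-output neurons are linearly independent. Indeed, if $v$ is the last hidden neuron occurring in a linear combination, then that combination is not differentiable on $X_v$. Hence $\xi=0$. The kernel of $\xi\mapsto F_\xi$ thus consists of the scaling directions, and $\dim T_\theta=|E|+m$.
\end{proof}

\subsection{Neighborly Parameters}\label{sec:neighborly}

From now on we assume:
\begin{itemize}
\item[(H)] Every hidden neuron has at least four parents, and it has an output as a child or at least two children.
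\end{itemize}
For distinct hidden neurons $u$ and $v$, there is then a path from $v$ to an output that avoids $u$: at each step, choose a child other than $u$.

Let $z_v^+$ be the affine function obtained from $z_v$ by replacing every ReLU with the identity, and put $z_i^+=x_i$ for inputs. We call $\theta$ \emph{neighborly} if, for each set $J$ of one or two hidden neurons, the gradients $\nabla z_v^+$, $v\in J$, are independent, and there is a point $x_J$ with $z_v^+(x_J)=0$ for $v\in J$ and $z_v^+(x_J)>0$ for all other hidden $v$.

\begin{lemma}\label{lem:neighborly}
The neighborly parameters form a nonempty open set.
\end{lemma}

\begin{proof}
Openness follows from the independence of the gradients. For each hidden $v$, Lagrange interpolation at four parents gives weights with $\sum_uw_{uv}g(u)=g(v)$ for all polynomials $g$ of degree at most three. Put $b_v=v^4-\sum_uw_{uv}u^4$. For every monic quartic $g$, induction shows that $z_v^+=g(v)$ at the input $(g(1),\dots,g(d))$. For $J=\{u,v\}$, allowing $u=v$, take $g(t)=(t-u)^2(t-v)^2$. The gradients are independent because the values of a monic quartic at two points can be varied independently.
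\end{proof}

Fix a transcendental neighborly $\theta$. Let $\Gamma_{uq}$ be the total weight of all paths from $u$ to $q$, with $\Gamma_{uu}=1$. At a point where $u$ is the only hidden neuron with negative preactivation, we have
\begin{equation}\label{eq:oneoff}
a_q=z_q^+-\Gamma_{uq}z_u^+\qquad\text{for all non-output neurons }q.
\end{equation}
The \emph{walls} of a hidden neuron $v$ are the following convex sets of dimension $d-1$:
\begin{align*}
\sigma_v&=\{z_v^+=0,\ z_q^+>0\text{ for all hidden }q\ne v\},\\
\sigma_{v|u}&=\{z_v^+-\Gamma_{uv}z_u^+=0,\ z_u^+<0\}\cap O_{\{u,v\}}\qquad(u\ne v\text{ hidden}),
\end{align*}
where $O_{\{u,v\}}$ is a small open ball about $x_{\{u,v\}}$. On each wall only $v$ vanishes. All other hidden neurons are active, except for $u$ on $\sigma_{v|u}$. Across a wall $\sigma$ of $v$, the affine pieces of $f_\theta$ differ by $\gamma_\sigma z_v$. Here $\gamma_\sigma\in\R^m$ lists the total weights of the paths from $v$ to the outputs, restricted to paths avoiding $u$ if $\sigma=\sigma_{v|u}$. By (H), $\gamma_\sigma\ne0$. As in the proof of Theorem~\ref{thm:dagdim}, the walls $\sigma_v$ show that $1$ and the activations $a_q$ are linearly independent.

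\begin{lemma}\label{lem:walls}
Let $v$ be hidden, and let $\psi=c_0+\sum_{q\ne v}c_qa_q$, where $q$ runs over non-output neurons. If $\psi$ is constant on each wall of $v$, then there is $\lambda\in\R$ with $c_q=\lambda w_{qv}$ for all these $q$.
\end{lemma}

\begin{proof}
The affine function $\psi^+=c_0+\sum c_qz_q^+$ is constant on $\sigma_v$. After subtracting a multiple of $z_v$ from $\psi$, we may assume that $\psi^+$ is constant everywhere. By \eqref{eq:oneoff},
\[
\psi=\psi^+-\Bigl(\sum_qc_q\Gamma_{uq}\Bigr)z_u^+\qquad\text{on }\sigma_{v|u}.
\]
Since $z_u^+$ is not constant on this wall, $\sum_qc_q\Gamma_{uq}=0$. If $u$ were the last hidden neuron with $c_u\neq0$, this sum would equal $c_u$. Hence only inputs can occur in $\psi$, and their coefficients vanish because $\psi^+$ is constant.
\end{proof}

\begin{lemma}\label{lem:flat}
Every flat element of $T_\theta$ is a combination of bias derivatives, and $\dim T_\theta=|E|+m$.
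\end{lemma}

\begin{proof}
Let $F_\xi$ be flat. Suppose that $\delta w=0$ on all edges entering hidden neurons before $v$. Then $\dot z_v-\xi_v$ is constant on each wall $\sigma$ of $v$. The pieces of $F_\xi$ on the two sides of $\sigma$ differ by $\dot\gamma_\sigma z_v+\gamma_\sigma\dot z_v$, where $\dot\gamma_\sigma$ is the derivative of $\gamma_\sigma$ in the direction $\xi$. This difference is constant, so $\xi_v$ is constant on $\sigma$. By Lemma~\ref{lem:walls}, subtracting a scaling direction makes $\delta w=0$ on the edges entering $v$.

After doing this for all hidden neurons, each output $o$ has a function $\xi_o$ that is flat and continuous, hence constant. Independence of the activations gives $\delta w=0$ everywhere.

If moreover $F_\xi=0$, then also $\delta b=0$. Indeed, the first hidden $v$ with $\delta b_v\ne0$ would cause a jump across $\sigma_v$, and the output biases contribute independent constants. The kernel of $\xi\mapsto F_\xi$ therefore consists of the scaling directions.
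\end{proof}

\subsection{The Fiber}

For a set $S$ of hidden neurons, the \emph{flip} $\theta^S$ replaces $z_v$ by $-z_v$ for $v\in S$ and keeps all other preactivations, including the outputs. It is obtained by repeatedly substituting $a_v=[-z_v]_++z_v$ for $v\in S$. Its weights are
\begin{equation}\label{eq:flip}
w^S_{uv}=\pm\bigl(\text{total weight of the paths from $u$ to $v$ whose interior vertices lie in }S\bigr)\qquad(u\ne v),
\end{equation}
with the minus sign exactly when $v\in S$. In general, $\theta^S$ needs more edges than $\A$ has.

Let $B$ be the set of \emph{bypassed} hidden neurons, those for which there is an edge from every parent to every child. If $S\subseteq B$, each path in \eqref{eq:flip} can be shortened to an edge. In that case $\theta^S\in\Theta_\A$.

\begin{theorem}\label{thm:dagfiber}
Assume (H). There is a nonempty open set $U\subseteq\Theta_\A$ such that the following holds for every $\theta\in U$.
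\begin{enumerate}
\item If $\eta$ is a parameter of any untied architecture with at most $|E|$ edges and $f_\eta=f_\theta$, then $\eta\sim\theta^S$ for some $S\subseteq B$.
\item The $2^{|B|}$ parameters $\theta^S$, $S\subseteq B$, are pairwise inequivalent.
\end{enumerate}
If $B=\emptyset$, then $\A$ has a nonempty open set of identifiable parameters. Otherwise it has no identifiable parameter.
\end{theorem}

\begin{proof}
Up to relabelling there are finitely many competing architectures, so properties 1 and 2 define a semialgebraic set. By Lemmas~\ref{lem:open} and~\ref{lem:neighborly}, it suffices to prove them for transcendental neighborly $\theta$. Equivalence preserves the multiset of hidden preactivations up to positive factors. The preactivations of $\theta$ are nonzero and pairwise nonproportional, which proves part~2.

For part~1, normalize $\eta$ and order its hidden neurons topologically. By Lemma~\ref{lem:flat}, Lemmas~\ref{lem:tangent} and~\ref{lem:transversal} apply to $\eta$. Its bias derivatives are independent flat elements of $T_\theta$. By Lemma~\ref{lem:flat}, $\eta$ therefore has at most as many hidden neurons as $\theta$.

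\emph{Step 1: each wall belongs to one neuron of $\eta$.}
For a hidden neuron $j$ of $\eta$, write its bias derivative as $G_j=F_{\xi^j}$, where $\xi^j$ is a direction at $\theta$ that changes only biases. On a wall $\sigma$ of $v$, the function $\dot z_v$ for this direction has a constant value $\Lambda_\sigma(j)$. The jump of $G_j$ across $\sigma$ is $\gamma_\sigma\Lambda_\sigma(j)$.

At almost every point of $\sigma$, exactly one hidden neuron $k$ of $\eta$ vanishes. There is at least one because $f_\theta$ is not differentiable there, and at most one by Lemma~\ref{lem:transversal}. Near such a point, $f_\eta$ is an affine map plus $\gamma'[z'_k]_+$ with $\gamma'\ne0$. So $G_k=\gamma's'_k$ jumps there, whereas $G_j$ does not for $j>k$. Hence $k$ equals
\[
\lab(\sigma):=\max\{j:\Lambda_\sigma(j)\ne0\},
\]
independently of the point. By continuity, this neuron vanishes on all of $\sigma$. Write $v'=\lab(\sigma_v)$. Differentiating $z_v^+-\Gamma_{uv}z_u^+$ with respect to the biases gives
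\begin{equation}\label{eq:lambda}
\Lambda_{\sigma_{v|u}}=\Lambda_{\sigma_v}-\Gamma_{uv}\Lambda_{\sigma_u}.
\end{equation}

\emph{Step 2: the map $v\mapsto v'$ is a bijection, and all walls of $v$ have label $v'$.}
Let $u<v$ be hidden. Since $\Gamma_{vu}=0$, equation \eqref{eq:lambda} shows that $\sigma_u$ and $\sigma_{u|v}$ both have label $u'$. Thus $u'$ vanishes on the whole hyperplane $\{z_u^+=0\}$ near $x_{\{u,v\}}$.

By Lemma~\ref{lem:transversal}, there is a point $x\in\{z_u^+=z_v^+=0\}\cap O_{\{u,v\}}$ at which at most two neurons of $\eta$ vanish. Near $x$, the function $z'_{u'}$ is either affine and nonconstant, or equal to $g_2+c[g_1]_+$, where $c\ne0$ and $g_1,g_2$ are affine functions vanishing at $x$ with independent gradients. In the second case its zero set would not contain a neighborhood of $x$ in any hyperplane. So its zero set near $x$ is exactly $\{z_u^+=0\}$. It follows that
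\[
\lab(\sigma_v)\ne u'\qquad\text{and}\qquad\lab(\sigma_{v|u})\ne u'.
\]
The first inequality shows that $v\mapsto v'$ is injective, hence bijective. If $\Gamma_{uv}\neq0$ and $u'>v'$, then \eqref{eq:lambda} would give $\lab(\sigma_{v|u})=u'$. Therefore $u'<v'$ whenever $u$ is a proper hidden ancestor of $v$. Now \eqref{eq:lambda} gives $\lab(\sigma_{v|u})=v'$ for every hidden $u\neq v$.

\emph{Step 3: recovering the preactivations.}
We show, by induction in the order of $\eta$, that $z'_{v'}=\lambda_vz_v$ with $\lambda_v\ne0$. If $u'<v'$, then $a'_{u'}$ equals $|\lambda_u|a_u$ or $|\lambda_u|(a_u-z_u)$. It is thus a linear combination of $1$, $a_u$ and the $a_q$ with $q\in P(u)$. None of these neurons is $v$, by Step~2. Hence $z'_{v'}$ has the form required in Lemma~\ref{lem:walls}, and it vanishes on all walls of $v$. It follows that $z'_{v'}=\lambda_vz_v$, and $\lambda_v\ne0$ by Lemma~\ref{lem:transversal}.

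Rescale $\eta$ so that all $\lambda_v=\pm1$, and let $S=\{v:\lambda_v=-1\}$. After relabelling, $\eta$ and $\theta^S$ have the same preactivations. Together with $1$, their common activations are linearly independent, being a unitriangular transform of those of $\theta$. So $\eta$ and $\theta^S$ have the same weights and biases.

Since $\theta$ is transcendental, the weight \eqref{eq:flip} is nonzero whenever a path of the indicated kind exists. In particular, every edge of $\A$ is an edge of $\eta$, and $\eta$ has no room for further edges. For $v\in S$, each path $u\to v\to q$ therefore yields an edge $u\to q$ of $\A$. Thus $S\subseteq B$, which proves part~1.

Finally, let $v\in B$ and let $\theta$ be arbitrary. If $z_v$ is not identically zero, then flipping $v$ changes the multiset of preactivations up to positive factors, so $\theta^{\{v\}}\not\sim\theta$. If $z_v$ is identically zero, the outgoing weights of $v$ do not affect $f_\theta$, and we can change how many of them are nonzero. In both cases $\theta$ is not identifiable.
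\end{proof}

For example, start with a fully connected architecture whose input and hidden widths are at least four. If we add any set of skip connections that each jump over at least two layers, then no neuron is bypassed, and identifiable parameters exist. If we instead join every layer to all later layers, then all $n$ hidden neurons are bypassed, and the fiber has exactly $2^n$ classes on an open set.

\section{Open Questions}

\begin{enumerate}
\item \textbf{Skip Connections with Two or Three Parents:} Theorem~\ref{thm:dagdim} needs two parents per hidden neuron, but we have proved Theorem~\ref{thm:dagfiber} only under (H). Are bypassed neurons the only obstruction to identifiability as soon as every hidden neuron has two parents?

\item \textbf{Single Channels and Pooling:} Theorem~\ref{thm:main} requires two parent channels, also in the first hidden layer. It does not cover single-channel inputs, depthwise convolutions or pooling layers. Can two overlapping taps of one channel take the place of two channels?

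\item \textbf{Unknown Layer Sizes:} The rivals in Theorem~\ref{thm:main} have prescribed layer sizes, while Theorem~\ref{thm:dagfiber} only bounds the number of edges. Does a bound on the number of weights suffice in Theorem~\ref{thm:main} as well?
\end{enumerate}

\end{document}
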